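\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\braket}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\arctanh}{arctanh}

\title{\textbf{Lata{\l}a's argument with a moving exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the Sherrington--Kirkpatrick model at inverse temperature
$\beta$ in a deterministic field $h$. Let $q$ solve
$q=\E\tanh^2(h+\beta\sqrt q\,Z)$ with $Z\sim N(0,1)$. Kusuoka and Nakajima
showed that, if
\[
\rho:=\beta^2\frac{q}{\arctanh q}<1,
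\]
then the mean square deviation of the overlap from $q$ and the error in the
replica symmetric formula are both $O(N^{-1})$. We give a short proof. Its one
main step is that a fractional power of Lata{\l}a's exponential moment
decreases in mean along the smart path, which follows from the chain rule and
Jensen's inequality. No coupled Gibbs measure, four-replica formula or Gronwall
estimate is used. Under the same condition $\rho<1$, the proof also gives an
exponential inequality for the overlap, with constants that grow only
polynomially in $1/(1-\rho)$.
\end{abstract}

\section{Model and main result}

Fix $\beta\geq0$ and $h\in\R$. The Sherrington--Kirkpatrick (SK) model on
$\Sigma_N=\{-1,1\}^N$ has Hamiltonian and expected free energy
\[
H_N(\sigma):=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j
+h\sum_{i=1}^N\sigma_i,
\qquad
\phi_N:=\frac1N\E\log\sum_{\sigma\in\Sigma_N}e^{H_N(\sigma)},
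\]
where the $g_{ij}$ are i.i.d.\ $N(0,1)$. The bracket $\braket{\cdot}$ averages
over two independent samples $\sigma^1,\sigma^2$ from the Gibbs measure, whose
weights are proportional to $e^{H_N(\sigma)}$. Their overlap is
$R_{12}:=R(\sigma^1,\sigma^2)$, where
$R(\sigma,\tau):=N^{-1}\sum_i\sigma_i\tau_i$.

Throughout, $q\in[0,1)$ is any solution of
\begin{equation}\label{eq:q}
q=\E\tanh^2(h+\beta\sqrt q\,Z),\qquad Z\sim N(0,1).
\end{equation}
We put $\kappa:=q/\arctanh q\in(0,1]$, with $\kappa:=1$ if $q=0$, and
\[
\rho:=\beta^2\kappa,\qquad
\phi^{\mathrm{RS}}:=\log2+\E\log\cosh(h+\beta\sqrt q\,Z)
+\frac{\beta^2}{4}(1-q)^2 .
\]

For $h=0$ and $\beta<1$, the convergence $\phi_N\to\phi^{\mathrm{RS}}$ goes
back to Aizenman, Lebowitz and Ruelle \cite{ALR}. With a field, Talagrand
\cite{T00} obtained exponential inequalities at high temperature by the cavity
method. Lata{\l}a found a short interpolation proof of an exponential
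inequality for $R_{12}-q$ when $\beta<1/2$; see \cite[Section~1.4]{Tbook}.
Guerra and Toninelli \cite{GT} reached lower temperatures. They couple two
replicas quadratically, compare the coupled free energy with the uncoupled one,
and solve the resulting differential inequality. Kusuoka and Nakajima \cite{KN}
combined this scheme with the Kearns--Saul inequality and obtained $O(N^{-1})$
bounds whenever $\rho<1$.

We show that Lata{\l}a's direct argument reaches this region after a single
change: the Gibbs average is raised to a power that decreases along the
interpolation. The bounds \eqref{eq:overlap} and \eqref{eq:free} below are
\cite[Theorem~1.1]{KN}, and \eqref{eq:exp} is a stronger form of
\eqref{eq:overlap}.

\begin{theorem}\label{thm:main}
Let $\beta\geq0$ and $h\in\R$ satisfy $\rho<1$. Then, for all $N\geq1$,
\begin{equation}\label{eq:exp}
\E\braket{\exp\left(\frac{(1-\rho)^4}{32}\,N(R_{12}-q)^2\right)}
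\leq\sqrt{\frac{2}{1-\rho}} .
\end{equation}
Moreover, with $C_\rho:=16(1-\rho)^{-4}\log\frac{2}{1-\rho}$,
\begin{equation}\label{eq:overlap}
\E\braket{(R_{12}-q)^2}\leq\frac{C_\rho}{N}
\end{equation}
and
\begin{equation}\label{eq:free}
0\leq\phi^{\mathrm{RS}}-\phi_N\leq\frac{\beta^2C_\rho}{4N}.
\end{equation}
\end{theorem}

\begin{remark}
The hypothesis holds for every $h$ if $\beta<1$, because $\kappa\leq1$. The
constant obtained in \cite{KN} contains the factor $\exp(2\rho/(1-\rho))$,
which is absent from $C_\rho$.
\end{remark}

Several ingredients are borrowed. The smart path and the sum rule are Guerra's
\cite{G}. The quadratic weight with a linearly decreasing coefficient appears
in Lata{\l}a's argument and in \cite{GT}, and our use of Jensen's inequality is
that of \cite{GT,KN}. The endpoint estimate is the one in \cite{KN}; we include
a short proof. Discarding second derivatives according to their sign is the
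method of Slepian and Kahane \cite{Kahane}, and letting an exponent depend on
time is familiar from Gross's proof of hypercontractivity \cite{Gross}. Our
contribution is Proposition~\ref{prop:mono}, which takes the place of the whole
analysis of the coupled free energy.

We do not address the full de Almeida--Thouless region
$\beta^2\E\cosh^{-4}(h+\beta\sqrt q\,Z)\leq1$. For $h>0$, Lopatto \cite{L}
identifies the limiting free energy there. Kusuoka and Nakajima \cite{KN2}
obtain $O(N^{-1})$ bounds when $h>0$ and this inequality is strict, by a much
longer argument based on the Guerra--Talagrand bound and the cavity method.

\section{Proof of the main theorem}

Take i.i.d.\ $N(0,1)$ variables $z_i$, independent of the $g_{ij}$. The smart
path is
\[
H_t(\sigma):=\frac{\beta\sqrt t}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j
+\sum_{i=1}^N\bigl(h+\beta\sqrt{(1-t)q}\,z_i\bigr)\sigma_i,
\qquad t\in[0,1],
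\]
so that $H_1=H_N$. We write $\braket{\cdot}_t$ for its Gibbs average and
$\nu_t:=\E\braket{\cdot}_t$. Set
\[
K(\sigma,\tau):=\frac N2\bigl(R(\sigma,\tau)-q\bigr)^2\geq0,
\qquad
k:=K(\sigma,\sigma)=\frac N2(1-q)^2 .
\]
Inside an average, $K$ means $K(\sigma^1,\sigma^2)$.

We view $H_t$ as a Gaussian vector in $\R^{\Sigma_N}$. Its mean does not depend
on $t$, and, with $R=R(\sigma,\tau)$,
\[
\frac{d}{dt}\operatorname{Cov}\bigl(H_t(\sigma),H_t(\tau)\bigr)
=\beta^2\Bigl(\frac{NR^2-1}{2}-qNR\Bigr)
=\beta^2\Bigl(K(\sigma,\tau)-\frac{Nq^2+1}{2}\Bigr).
\]
Let $F(t,x)$ be smooth on $[0,1]\times\R^{\Sigma_N}$, with bounded first and
second derivatives, and write $\partial_\sigma:=\partial/\partial x_\sigma$.
Then $\E F(t,H_t)$ is continuous on $[0,1]$. By Gaussian integration by parts
\cite[Section~1.3]{Tbook}, its derivative on $(0,1)$ is the expectation of
$\partial_tF+\frac12\sum_{\sigma,\tau}
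\frac{d}{dt}\operatorname{Cov}(H_t(\sigma),H_t(\tau))\,
\partial_\sigma\partial_\tau F$.
If $\sum_\tau\partial_\tau F$ is constant, the term $(Nq^2+1)/2$ contributes
nothing, and so
\begin{equation}\label{eq:ibp}
\frac{d}{dt}\E F(t,H_t)=\E\bigl[(\partial_tF+\beta^2LF)(t,H_t)\bigr],
\qquad
L:=\frac12\sum_{\sigma,\tau}K(\sigma,\tau)\,\partial_\sigma\partial_\tau .
\end{equation}

\subsection{The estimate at $t=0$}

We claim that
\begin{equation}\label{eq:end}
\nu_0\bigl[e^{\Lambda K}\bigr]\leq(1-\kappa\Lambda)^{-1/2},
\qquad 0\leq\Lambda<1/\kappa .
\end{equation}
Under $\nu_0$, the signs $X_i:=\sigma_i^1\sigma_i^2$ are i.i.d., and their mean
is $q$ by \eqref{eq:q}. Let $a:=\arctanh q$, so that $q=\kappa a$. On
$(0,\infty)$ the ratio $\tanh y/y$ decreases, and it tends to $\kappa$ as
$y\to a$. Hence the even function $\log\cosh y-\kappa y^2/2$, whose derivative
is $\tanh y-\kappa y$, attains its maximum at $a$. Comparing its values at
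$a+u$ and $a$ gives the Kearns--Saul inequality \cite{KS}:
\[
\nu_0\bigl[e^{u(X_i-q)}\bigr]
=e^{-qu}\,\frac{\cosh(a+u)}{\cosh a}\leq e^{\kappa u^2/2},
\qquad u\in\R .
\]
With an independent $Z\sim N(0,1)$, it follows that
\[
\nu_0\bigl[e^{\Lambda K}\bigr]
=\E_Z\prod_{i=1}^N\nu_0\Bigl[e^{Z\sqrt{\Lambda/N}\,(X_i-q)}\Bigr]
\leq\E_Z\,e^{\kappa\Lambda Z^2/2}=(1-\kappa\Lambda)^{-1/2}.
\]

\subsection{A monotone fractional moment}

The next statement is the main step. It holds at every temperature.

\begin{proposition}\label{prop:mono}
Let $\Lambda>\beta^2$, and set $\lambda_t:=\Lambda-\beta^2t$ and
$p_t:=(\lambda_t/\Lambda)^3$. Then
\[
t\longmapsto\E\Bigl[\braket{e^{\lambda_tK}}_t^{\,p_t}\Bigr]
\]
is nonincreasing on $[0,1]$.
\end{proposition}

\begin{proof}
For $x\in\R^{\Sigma_N}$, $\lambda>0$ and $0<p\leq1$, let
\[
S:=\sum_\sigma e^{x_\sigma},\qquad
W:=\sum_{\sigma,\tau}e^{x_\sigma+x_\tau+\lambda K(\sigma,\tau)},\qquad
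U:=W^pS^{-2p}=\braket{e^{\lambda K}}^p .
\]
In this proof, $\braket{\cdot}$ refers to the weights $e^{x_\sigma}/S$.
Applying $L$ to each exponential gives
\begin{equation}\label{eq:LS}
LS=\frac k2\,S,\qquad LW=kW+\partial_\lambda W .
\end{equation}
Put $\Gamma(f,g):=\sum_{\sigma,\tau}K(\sigma,\tau)\,
\partial_\sigma f\,\partial_\tau g$. By the chain rule,
\[
\frac{LU}{U}
=p\,\frac{LW}{W}-2p\,\frac{LS}{S}
-\frac{p(1-p)}2\,\frac{\Gamma(W,W)}{W^2}
-2p^2\,\frac{\Gamma(W,S)}{WS}
+p(2p+1)\,\frac{\Gamma(S,S)}{S^2}.
\]
By \eqref{eq:LS}, the first two terms add up to
$p\,\partial_\lambda W/W=\partial_\lambda U/U$. The next two are nonpositive,
because $K$, $\partial_\sigma W$ and $\partial_\sigma S$ are nonnegative. The
last is at most $3p\braket{K}$, because $\Gamma(S,S)/S^2=\braket K$. Jensen's
inequality gives
$\lambda\braket K\leq\log\braket{e^{\lambda K}}=\partial_pU/U$. Thus, at every
point $x$,
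\begin{equation}\label{eq:key}
LU\leq\partial_\lambda U+\frac{3p}{\lambda}\,\partial_pU .
\end{equation}

Let $F(t,x)$ be $U$ evaluated at $(\lambda,p)=(\lambda_t,p_t)$. It is a smooth
function of $t$ and of the weights $e^{x_\sigma}/S$. So its derivatives are
bounded, $\sum_\tau\partial_\tau F=0$, and \eqref{eq:ibp} applies. Since
$\dot\lambda_t=-\beta^2$ and $\dot p_t=-3\beta^2p_t/\lambda_t$, inequality
\eqref{eq:key} gives $\partial_tF+\beta^2LF\leq0$.
\end{proof}

\begin{remark}
Lata{\l}a works with $p=1$. He must then absorb the term $3\braket K$ by
lowering $\lambda$ at speed $4\beta^2$ instead of $\beta^2$, which is the source
of the condition $\beta<1/2$. Here that term is absorbed by $p$, which only has
to stay positive. At the other extreme, the term of first order in $p$ of
$\E\braket{e^{\lambda K}}_t^p$ is, up to normalization, the difference of free
energies that \cite{GT,KN} control by a Gronwall argument.
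\end{remark}

\subsection{Overlap concentration: Proof of \eqref{eq:exp} and
\eqref{eq:overlap}}

Choose $\Lambda:=(1+\rho)/(2\kappa)$, the midpoint of $\beta^2$ and $1/\kappa$.
For $t\in[0,1]$, the concavity of $y\mapsto y^{p_t}$,
Proposition~\ref{prop:mono} and \eqref{eq:end} give
\[
\nu_t\bigl[e^{p_t\lambda_tK}\bigr]
\leq\E\Bigl[\braket{e^{\lambda_tK}}_t^{\,p_t}\Bigr]
\leq\nu_0\bigl[e^{\Lambda K}\bigr]
\leq\sqrt{\frac2{1-\rho}} .
\]
Moreover,
\[
p_t\lambda_t\geq\frac{\lambda_1^4}{\Lambda^3}
=\frac{(1-\rho)^4}{2\kappa(1+\rho)^3}\geq\frac{(1-\rho)^4}{16}.
\]
At $t=1$ this is \eqref{eq:exp}. By Jensen's inequality we also get
\begin{equation}\label{eq:path}
\nu_t\bigl[(R_{12}-q)^2\bigr]\leq\frac{C_\rho}{N},\qquad t\in[0,1],
\end{equation}
which contains \eqref{eq:overlap}.

\subsection{Replica symmetric free energy: Proof of \eqref{eq:free}}

Apply \eqref{eq:ibp} to $F=\log S$, for which $\sum_\tau\partial_\tau F=1$ and
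\[
L\log S=\frac{LS}{S}-\frac{\Gamma(S,S)}{2S^2}=\frac{k-\braket K}{2}.
\]
The quantity $N^{-1}\E\log S(H_t)$ equals $\phi_N$ at $t=1$, and
$\log2+\E\log\cosh(h+\beta\sqrt q\,Z)$ at $t=0$. Integrating in $t$ yields
Guerra's sum rule
\[
\phi^{\mathrm{RS}}-\phi_N
=\frac{\beta^2}{4}\int_0^1\nu_t\bigl[(R_{12}-q)^2\bigr]\,dt .
\]
The integrand lies in $[0,C_\rho/N]$ by \eqref{eq:path}. This proves
\eqref{eq:free} and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
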